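# The Logic of Efficient Inquiry with Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inductive method is data-minimal if it converges to the truth and no rival converges as fast in every possible world and faster in some. With noiseless data, familiar methods of conjecture and refutation are data-minimal. I show that noise changes the picture completely. Let the data be sampled independently from finitely many outcomes whose chances are bounded away from zero. Then, whatever the question, every reliable method that ignores the order of the observations has a rival that converges sooner, in expectation, in every world. If there are finitely many hypotheses, the same rival also retracts less often in every world. The result covers maximum likelihood, penalized likelihood and all rules of acceptance based on posterior probability alone. Ignoring order need not cost more than a factor of two. When there are finitely many possible chance distributions, data-minimal methods obey a law of entrenchment: a hypothesis held for $A$ stages is kept until its probability falls to the order of $1/A$.

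## 1. Means-Ends Analysis and the Order of the Evidence

Many methods find the truth in the long run, and they disagree about what to believe today. Means-ends epistemology chooses among them by their efficiency. The least controversial standard of efficiency is dominance: we should reject a method if another does at least as well however the world may be, and sometimes better.

Gold applied this standard to convergence time and proved that identification by enumeration meets it [Gold 1967]. Schulte characterized all the reliable methods that meet it, the *data-minimal* ones. They are the methods whose every conjecture would be retained forever on some possible continuation of the data. He also determined how many retractions they require [Schulte 1999]. In the infinitely iterated Riddle of Induction, speed and steadiness together select the rule that projects "all emeralds are green" until a blue one appears. Related work treats the speed of the straight rule [Juhl 1994], transfinite bounds on retractions [Luo and Schulte 2006], and the conflict between early convergence and few mistakes [Kleinberg *et al.* 2026].

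In this theory the data stream fixes the truth, and methods are compared stream by stream. But instruments err and samples mislead, so a scientist can seldom exclude any finite sequence of observations. Which methods are data-minimal for her?

One expects the answer to include the standard methods of statistics. These all share a feature: for independent trials, they consider how often each outcome has occurred and disregard the order. My main theorem says that this feature alone makes a method inefficient. In every noisy problem, every reliable method of this kind can be made faster in all worlds at once. With finitely many hypotheses it can be made both faster and steadier. The theorem assumes no prior, and no regularity of the hypotheses or of the method. As with Stein's theorem on the sample mean [Stein 1956], the improvement holds at every value of the unknown parameter.

Earlier extensions of means-ends analysis to chance have centred on retractions and Ockham's razor [Kelly and Mayo-Wilson 2010], [Genin 2018]. The closest statistical work that I know is of two kinds. Hjort and Fenstad study the last time that an estimator misses its target, and derive asymptotic optimality properties of maximum likelihood [Hjort and Fenstad 1992]. Zhitlukhin solves a Bayesian testing problem with revisable decisions, in which each revision carries a fee [Zhitlukhin 2020]. It is a familiar idea that such fees make inertia optimal for a given prior. The argument below charges no fee. The wish to reach the truth soon is enough to make an inquirer's own history relevant to what she should conjecture.

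I begin with definitions and an example. Proofs are collected in Section 8.

## 2. Noisy Discovery Problems

Let $E$ be a set of $d$ evidence items, where $2\le d<\infty$. A **world** is a probability distribution $\theta$ on $E$. In world $\theta$ the items of the data stream $\varepsilon$ are drawn independently from $\theta$. I write $P_\theta$ and $\mathbb E_\theta$ for the resulting probabilities and expectations. The first $n$ items of $\varepsilon$ are $\varepsilon|n$. For a finite sequence $e$, $|e|$ is its length, $e^-$ is $e$ without its last item, and $[e]$ is the set of streams that begin with $e$. I write $e\subseteq f$ if $f$ extends or equals $e$.

**Definition 1.** *A **sampling problem** is a pair $(\mathcal H,K)$, where $K$ is a set of worlds and $\mathcal H$ is a partition of $K$ into at least two and at most countably many hypotheses. The problem is **noisy** if there is an $\eta>0$ such that $\theta(a)\ge\eta$ for all $\theta\in K$ and $a\in E$.*

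For example, any sampling problem is noisy if the instrument has a fixed positive chance of reporting an item at random. The hypotheses may be composite, and they may lie arbitrarily close to one another, as "the variables are independent" and "the variables are dependent" do. Let $H_\theta$ be the hypothesis true in $\theta$.

A **pure method** $\delta$ assigns to each finite sequence either a hypothesis or the sign "?" for suspended judgment. A **method** is a lottery over pure methods, drawn before inquiry and independently of the data. The two costs of inquiry are those of [Schulte 1999] (see also [Kelly 1996]):

- The **modulus** $mod_\theta(\delta,\varepsilon)$ is the least $n$ such that $\delta(\varepsilon|m)=H_\theta$ for all $m\ge n$. It is infinite if there is no such $n$.
- The number of **retractions** $MC(\delta,\varepsilon)$ is the number of $n$ such that $\delta(\varepsilon|n)$ is a hypothesis and $\delta(\varepsilon|n+1)$ differs from it.

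I omit arguments that are clear from the context. The expected convergence time is $T_\theta(\delta)=\mathbb E_\theta\, mod(\delta)$, where the expectation covers the lottery as well as the data.

**Definition 2.** *A method is **reliable** if in every world of $K$ its modulus is finite with probability one. A method $\delta'$ **dominates** $\delta$ if $T_\theta(\delta')\le T_\theta(\delta)$ for all $\theta\in K$, with strict inequality for some $\theta$. A reliable method is **data-minimal** if no reliable method dominates it.*

The **tally** of a sequence is the vector that records how often each item occurs in it. Tallies are ordered coordinatewise.

**Definition 3.** *A pure method is **order-blind** if it gives the same output on any two sequences with the same tally. A method is order-blind if it is a lottery over order-blind pure methods.*

The tally determines the sample size and the likelihood function. So every rule whose output depends only on these is order-blind. This includes maximum likelihood, BIC and the other penalized likelihood criteria, conjecturing the most probable hypothesis, and accepting a hypothesis when its posterior probability exceeds a threshold.

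Finally, the **tenure** of the output $\delta(e)$ at $e$ is the number of consecutive stages, ending with $e$, at which $\delta$ has given that output.

## 3. Emeralds with Noise

Suppose we know that either 60% or 40% of the emeralds in a mine are green, and that the rest are blue. The **majority rule** conjectures "mostly green" if at least half of the sample is green, and "mostly blue" otherwise. It is the maximum likelihood rule, with ties going to green. The **stubborn rule** also begins with "mostly green", but changes its conjecture only when the opposing colour leads by three. It is not order-blind.

| | Expected time, mostly green | Expected time, mostly blue | Expected retractions, mostly green | Expected retractions, mostly blue |
|---|---|---|---|---|
| Majority rule | 20 | 25 | 4 | 5 |
| Stubborn rule | 15.04 | 20.77 | 0.65 | 1.19 |

The figures follow from the gambler's ruin formulas. The lead of one colour over the other takes on average $5m$ steps to move $m$ places with its drift. It ever moves $m$ places against the drift with probability $(2/3)^m$, and given that it does, it again takes $5m$ steps on average.

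The stubborn rule sometimes conjectures the hypothesis that fits the data worse. Yet it is faster and steadier whichever hypothesis is true. The reason is that an inquirer who gives up a true hypothesis, even for one stage, forfeits all the time during which she has held it.

It does not follow that stubbornness can always be arranged to pay. Keeping a hypothesis helps in the worlds where it is true and hurts in the others, and there may be infinitely many worlds to compensate. Sometimes they cannot all be compensated.

**Proposition 4.** *Let the chance of green be any number in $(0,1)$ other than $1/2$, and let the question be whether it exceeds $1/2$. Then the majority rule is data-minimal.*

This problem is not noisy, because it includes worlds that are as nearly deterministic as we please. The next section shows that there are no such examples among noisy problems.

## 4. Faster and Steadier Convergence to the Truth

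Call $\delta'$ a **finite revision** of $\delta$ if it makes the draw prescribed by $\delta$, and then uses a second lottery to alter the resulting pure method at finitely many evidence sequences. A finite revision of a reliable method is reliable. Since the two methods can be run with the same draw on the same data, we can compare their costs even when their expected costs are infinite.

**Theorem 5.** *Let $\delta$ be a reliable order-blind method for a noisy problem $(\mathcal H,K)$. Then $\delta$ has a finite revision $\delta'$ such that, in every world $\theta\in K$, the differences below are integrable and*

1. $\mathbb E_\theta[mod(\delta)-mod(\delta')]>0$;
2. *if $\mathcal H$ is finite, also* $\mathbb E_\theta[MC(\delta)-MC(\delta')]>0$.

**Corollary 6.** *In a noisy problem, no order-blind method is data-minimal.*

By Proposition 4, we cannot weaken the assumption of noise to the assumption that every item has positive chance in every world. The rival $\delta'$ uses a lottery, but lotteries alone do not account for its advantage, since $\delta$ may use them too.

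The proof rests on two observations. First, a reliable order-blind method must have *lapses*. However large $A$ is, there is a sequence on which the method drops a hypothesis of tenure $A$ and takes it back at the next stage. Removing the lapse saves at least $A$ stages if the old hypothesis returns for good. It loses one stage if the new hypothesis would have been final.

Second, the gains and the losses fall in different worlds, but other revisions transfer time from the winners to the losers. In a noisy problem, this transfer can be made at a rate of exchange that depends only on $d$ and $\eta$. It does not depend on the method, on the hypotheses, or on how late the lapse occurs. Once $A$ exceeds the rate of exchange, there is a surplus to share among all worlds. Establishing this uniform rate is the main work of the proof. A further argument shows that, with finitely many hypotheses, the retractions caused by the transfers can be repaid as well.

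The theorem does not conflict with the classical results on sufficient statistics [Bahadur 1954]. By shuffling the sample at random, an order-blind method can reproduce the probability of error that any other method has at each single stage. But convergence time depends on how the errors at different stages are related, and shuffling does not preserve that.

## 5. The Price of Ignoring Order

Corollary 6 would mean little if every method were dominated. That is not so. The following is an instance of the complete class theorems that go back to [Wald 1950].

**Proposition 7.** *If a sampling problem has a reliable method, then it has a method whose expected convergence time is finite in every world. Every such method is either data-minimal or dominated by a data-minimal method.*

So the order-blind methods miss a standard that can be met. The next result limits the margin by which they must miss it.

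**Theorem 8.** *Let $\delta$ be a method for a noisy problem, with $T_\theta(\delta)<\infty$ for all $\theta\in K$. Then there is an order-blind method $\beta$ with $T_\theta(\beta)\le 2T_\theta(\delta)$ for all $\theta\in K$.*

## 6. Entrenchment

What do data-minimal methods remember about the order of the evidence? When there are finitely many worlds, we can say how their willingness to retract depends on their past.

Let $\pi$ be a prior probability on $K$. Call a method **$\pi$-optimal** if it minimizes $\sum_\theta\pi(\theta)T_\theta$ among all methods, where $0\cdot\infty=0$. Write $\pi(H|e)$ for the posterior probability of $H$.

**Theorem 9.** *Let $(\mathcal H,K)$ be noisy, with $K$ finite.*

1. *Every data-minimal method is $\pi$-optimal for some prior $\pi$ that gives each hypothesis positive probability. Conversely, if $\pi$ gives each world positive probability, then every $\pi$-optimal method is data-minimal.*
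2. *There are constants $c,C>0$, depending only on the problem, such that the following hold for every prior $\pi$, every pure $\pi$-optimal method $\delta$ and every sequence $e$.*

   *(a) The output $\delta(e)$ is a hypothesis $H$. If its tenure at $e$ is $A$, then $\pi(H|e)\ge c/A$.*

   *(b) If $H$ has tenure $A$ at $e^-$ and is retracted at $e$, then $\pi(H|e)\le C/A$.*

A $\pi$-optimal lottery draws a pure $\pi$-optimal method with probability one. So clause 2 governs all data-minimal methods. Up to constant factors, the quantity that decides whether a conjecture survives is *its probability multiplied by its tenure*. I borrow Goodman's word "entrenchment" for this, although he applied it to predicates with a record of past projection [Goodman 1983].

Two consequences are worth noting. First, speed enforces some steadiness on every data stream. One observation multiplies a posterior probability by at most $1/\eta$, and a newly adopted hypothesis needs probability at least $c$. Hence a hypothesis retracted after a tenure of $A$ cannot return for at least $\log(cA/C)/\log(1/\eta)$ stages.

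Second, speed enforces tenacity of the kind that Kuhn described [Kuhn 1970]. A reliable method in a noisy problem must sometimes retract hypotheses of arbitrarily long tenure $A$. One stage before doing so, a data-minimal method still conjectures the hypothesis, although its probability is at most $C/(\eta A)$. So such a method sometimes maintains a theory that, by its own prior, is almost certainly false.

## 7. Conclusion

Without noise, an inquirer can be as fast as possible while treating each conjecture as a verdict on the present evidence alone. With noise she cannot. Every reliable method that consults only the tally is slower than some rival in all worlds, and with finitely many hypotheses it is less steady as well. The objection is not to conditioning on the evidence. It is to letting the resulting probabilities alone decide what to conjecture.

The results have limits. I have assumed independent trials with finitely many outcomes. The gain constructed in Theorem 5 may be very small, although Section 3 shows that substantial gains occur. I do not know whether clause 2 of Theorem 5 holds for infinitely many hypotheses, what the best constant in Theorem 8 is, or how far Theorem 9 extends to infinitely many worlds.

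## 8. Proofs

### 8.1. The Majority Rule

**Proposition 4.** *If the chance of green may be any number in $(0,1)$ other than $1/2$, the majority rule is data-minimal.*

*Proof.* The idea of settling sample points one after another by means of extreme parameter values is familiar from admissibility proofs in statistics (cf. [Brown 1981]).

The majority rule $\delta$ has finite expected time in every world. Suppose that $T_\theta(\delta')\le T_\theta(\delta)$ for all $\theta$. Give a sequence with $i$ green and $j$ blue items the rank $2j$ if $i\ge j$, and $2i+1$ if $i<j$. I show by induction on rank that $\delta'$ agrees with $\delta$ at each sequence with probability one.

Let $e$ have rank $2m$, and let the chance $q$ of blue tend to $0$. If $mod(\delta')<mod(\delta)$, then at the last error of $\delta$ the two methods differ. There $i<j$, and by the inductive hypothesis $i\ge m$, so $j\ge m+1$. A sequence with $i<j$ has length less than $2j$. Hence
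$$\mathbb E(mod(\delta)-mod(\delta'))^+\le\sum_{j\ge m+1}2j\,4^jq^j=O(q^{m+1}).$$
Suppose that $\delta'$ differs from $\delta$ at $e$ with probability $\gamma>0$. Given $e$, the majority rule is right from $e$ onward with probability tending to one. So $\mathbb E(mod(\delta')-mod(\delta))^+\ge\gamma q^m(1-o(1))$. For small $q$ this contradicts $T_\theta(\delta')\le T_\theta(\delta)$.

If $e$ has rank $2m+1$, let $q$ be the chance of green instead. An error of $\delta$ at which the methods differ now has $i\ge j\ge m+1$ and length at most $2i$. The same comparison of $O(q^{m+1})$ with $\gamma q^m(1-o(1))$ applies. ■

### 8.2. The Main Theorem

Fix a noisy problem, with $\eta$ rational, and a pure order-blind method $\delta$. Reliability is not needed until the end.

I keep accounts with functions from $K$ to $\mathbb R^2$, ordered pointwise and coordinatewise. The first coordinate records time and the second records retractions. For each sequence $e$ define
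$$w(e)=\big(P_\theta([e]\cap\{mod(\delta)\le|e|\}),\,0\big),\qquad p(e)=\big(0,\,P_\theta([e])\big),\qquad v(e)=w(e)+2p(e).$$
For a finite set $D$ of sequences, let $w(D)=\sum_{f\in D}w(f)$. We have:

- **(F1)** $w(e)\ge0$, $p(e)\ge 0$, and $\eta\,p(e)\le p(ea)\le p(e)$ for each item $a$.
- **(F2)** $w(e)=0$ if $\delta(e)={?}$. Also, $w(e)$ is the sum of $w(ea)$ over the items $a$ with $\delta(ea)=\delta(e)$.
- **(F3)** $w(e)$ depends only on the tally of $e$.

Fact (F3) holds because the tally determines both $P_\theta([e])$ and the outputs of $\delta$ on all continuations of $e$.

A **patch** is a pair $(D,u)$, where $D$ is a finite nonempty set of sequences and $u$ is a sequence. The patched method $\delta'$ outputs $\delta(u)$ on $D$ and agrees with $\delta$ elsewhere. The **depth** $\ell$ of the patch is one more than the greatest length in $D$. Its **gain** is the function
$$\theta\mapsto\big(\mathbb E_\theta[mod(\delta)-mod(\delta')],\ \mathbb E_\theta[MC(\delta)-MC(\delta')]\big).$$
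Both differences are computed from the stages before $\ell$ and the transitions out of them, so they make sense on every stream and are bounded by $\ell$ in absolute value. In particular, the difference in modulus is $\sum_{n<\ell}(1[mod(\delta')\le n]-1[mod(\delta)\le n])$. So if $w'$ is defined from $\delta'$ as $w$ is from $\delta$, the time component of the gain is
$$\sum_{|f|<\ell}\big(w'(f)-w(f)\big).\tag{1}$$

Write $F\preceq G$ **at cost** $c$ if there are countably many patches, with gains $\Gamma_i$ and depths $\ell_i$, and weights $\lambda_i\ge0$, such that
$$F-G\le\sum_i\lambda_i\Gamma_i\qquad\text{and}\qquad\sum_i\lambda_i\ell_i\le c<\infty.$$
The weights do not depend on the world. An inequality $F\le G$ gives $F\preceq G$ at cost $0$. Such relations can be chained, added, and multiplied by nonnegative numbers, and their costs combine in the same way. Convergent infinite sums are allowed if the total cost is finite.

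Call a nonempty sequence $e$ **fresh** if $\delta(e)\ne\delta(e^-)$. The aim is to find a fresh $e$ with $v(e)\preceq0$.

**Lemma 10.** *Let $e$ be fresh. Let $U$ be a nonempty set of extensions of $e$ by $s\ge1$ items, all with the same tally. Let $D$ consist of the $f$ such that $e\subseteq f\subsetneq u$ for some $u\in U$. Then*
$$s\,w(U)\preceq w(D)+2p(e)\quad\text{at cost }|e|+s.$$

*Proof.* Patch $D$ with the common output of $\delta$ on $U$. On a stream counted in $w(u)$, with $u\in U$, the patched method is right from $e$ onward. Hence $w'(D)\ge s\,w(U)$.

If $f\subsetneq e$, a stream counted in $w(f)$ cannot pass through $e$, because $e$ is fresh. So $w'(f)\ge w(f)$. Any other $f\notin D$ has no extension in $D$, so $w'(f)=w(f)$. By (1), the gain in time is at least $s\,w(U)-w(D)$.

Only streams through $e$ are affected. On each of them the patch imposes a constant output on one interval of stages, which adds at most two retractions. ■

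**Lemma 11.** *Suppose that $\delta(e^-)$ is a hypothesis $H$ of tenure at least $A\ge1$, that $\delta(e)\ne H$, and that $\delta(u)=H$ for some $u\supsetneq e$. Let $N=\{f: e\subseteq f\subsetneq u,\ \delta(f)\ne H\}$. Then*
$$A\,w(u)+p(u)\preceq w(N).$$

*Proof.* Use the patch $(N,u)$. Let $f\notin N$. On a stream that passes through $f$ and later through a member of $N$, the output of $\delta$ changes after $f$. Such a stream is not counted in $w(f)$, and so $w'(f)\ge w(f)$. If $f$ is one of the last $A$ proper initial segments of $e$, then the streams counted in $w(u)$ are counted in $w'(f)$ but not in $w(f)$. By (1), the gain in time is at least $A\,w(u)-w(N)$.

Now take a stream through $e$. Consider the stages from $e^-$ to the first one at which the stream reaches $u$ or departs from it. In this interval $\delta$ retracts at least once. The patched method retracts at most once, and not at all if the stream reaches $u$. Elsewhere their retractions agree. ■

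Call a nonempty sequence **balanced** if each item has relative frequency at least $\eta/2$ in it. Long unbalanced sequences are improbable. We need more than this, because $w(e)$ may be far smaller than $P_\theta([e])$. The next lemma supplies a bound relative to $v(e)$.

**Lemma 12.** *There are rational numbers $\xi_L\to0$, depending only on $L$, $d$ and $\eta$, such that for every fresh $e$,*
$$\sum\{w(eg): |g|=L,\ g\text{ unbalanced}\}\preceq\xi_L\,v(e).$$

*Proof.* I first show that $W(s)=\sum_{|g|=s}w(eg)$ grows subexponentially, up to gains.

For a tally $t$, let $m(t)$ be the sum of $w(eg)$ over all $g$ with tally $t$. Suppose that $t$ has size $s\ge1$, and apply Lemma 10 to the set of these $eg$. Dividing by $s$ gives
$$m(t)\preceq\frac1s\Big(v(e)+\sum_{0<t'<t}m(t')\Big)\quad\text{at cost }|e|+1.$$
Let $b_j\le(j+1)^d$ be the number of tallies of size $j$. Define
$$a_0=1,\qquad a_s=1+\frac1s\sum_{j=1}^sb_ja_{s-j}.$$
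At most $b_j$ tallies $t'<t$ have size $s-j$. So by induction, $m(t)\preceq a_sv(e)$ at cost $(|e|+1)a_s$.

To estimate $a_s$, take $0<\tau<1$. Put $B=\sum_jb_j\tau^j=(1-\tau)^{-d}$ and $\alpha_s=\max_{j\le s}a_j\tau^j\ge1$. The recursion gives $\alpha_s\le(1+B/s)\alpha_{s-1}$. Hence
$$\ln a_s\le s\ln(1/\tau)+B(1+\ln s).$$
The choice $1-\tau=\frac12s^{-1/(d+1)}$ makes this $O(s^{d/(d+1)}(1+\ln s))$. Putting $G(s)=b_sa_s$, we have for some $\sigma<1$
$$W(s)\preceq G(s)\,v(e)\ \text{ at cost }(|e|+1)G(s),\qquad \ln G(s)=O(s^\sigma).\tag{2}$$

Next let $s_j=2^jL$ and $\eta_j=\eta/(4(j+1)(j+2))$ for $j\ge0$, so that $\sum_j\eta_j=\eta/4$. Say that a sequence of length $2s_j$ **drifts** if the relative frequency of some item in the whole sequence exceeds its relative frequency in the first half by at least $\eta_j$.

In each world, almost surely, every item has limiting frequency at least $\eta$. So if the first $L$ observations after $e$ are unbalanced, then almost surely the first $2s_j$ observations after $e$ drift for some $j$. Moreover, a stream with modulus at most $|e|+L$ has modulus at most $|e|+2s_j$. The sum in the lemma is therefore at most
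$$\sum_j\sum\{w(eg):|g|=2s_j,\ g\text{ drifts}\}.$$

Hoeffding's inequality for sampling without replacement says that the mean of $s$ draws from a population of zeros and ones falls short of the population mean by $\zeta$ or more with probability at most $\exp(-2s\zeta^2)$ [Hoeffding 1963]. So among the sequences of length $2s_j$ with any given tally, the fraction that drift is at most $d\exp(-2s_j\eta_j^2)$. By (F3), the last display is at most
$$\sum_jd\exp(-2s_j\eta_j^2)\,W(2s_j).$$
By (2) this is $\preceq\xi_Lv(e)$ at cost $(|e|+1)\xi_L$, where
$$\xi_L=\sum_jd\exp(-2s_j\eta_j^2)\,G(2s_j).$$
Since $j\le\log_2s_j$, the $j$-th term is at most the value at $s=s_j$ of
$$d\exp\Big(-\frac{\eta^2s}{8(2+\log_2s)^4}+O(s^\sigma)\Big).$$
This expression is summable over the positive integers $s$, and the $s_j$ are distinct and at least $L$. Hence $\xi_L$ is finite and tends to $0$. Round it upward to a rational number, by at most $1/L$. ■

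From here on I use $\preceq$ in a narrower sense. It will mean that the relation has a **derivation**: it is obtained by adding finitely many nonnegative rational multiples of instances of (F1)–(F3) and Lemmas 10–12. There are countably many derivations. Each is licensed by finitely many values of $\delta$, and each comes with fixed patches and weights of finite cost. This will matter only when we pass to lotteries.

The second clause of the next lemma is the uniform rate of exchange.

**Lemma 13.** *Let $e$ be fresh.*

1. *For every $u\supseteq e$, $w(u)\preceq v(e)$.*
2. *For each $r\ge1$ there is a constant $C_r$, depending only on $r$, $d$ and $\eta$, such that $v(e)\preceq C_r\,v(e')$ whenever $e'$ is fresh and extends $e$ by at most $r$ items.*

*Proof.* (1) Use induction on $s=|u|-|e|$. The case $s=0$ is trivial. For $s\ge1$, Lemma 10 with $U=\{u\}$ gives
$$s\,w(u)\preceq w(e)+(s-1)v(e)+2p(e)=s\,v(e).$$

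(2) Choose $L$ with $\xi_L\le1/2$ and $\eta L/2\ge r$. If $g$ is balanced and has length $L$, then $eg$ has the same tally as some extension of $e'$. So $w(eg)\preceq v(e')$ by (F3) and clause 1. Now (F2) and Lemma 12 give
$$w(e)\le\sum_{|g|=L}w(eg)\preceq d^L\,v(e')+\tfrac12v(e).$$
Also $2p(e)\le\eta^{-r}v(e')$. Add these relations and cancel $\frac12v(e)$. This proves the claim with $C_r=2(d^L+\eta^{-r})$. ■

Call $x$ an **$A$-lapse from $H$** if $\delta(x^-)$ is the hypothesis $H$ with tenure at least $A$, $\delta(x)\ne H$, and $\delta(xa)=H$ for some item $a$. A **lapse** is a $1$-lapse from some hypothesis. Both $x$ and $z=xa$ are fresh, and Lemma 11 gives
$$A\,w(z)+p(z)\preceq w(x).\tag{3}$$

**Lemma 14.** *Suppose that $\delta(y)$ is a hypothesis $H$ of tenure at least $A$, and that $\delta$ conjectures $H$ at every stage from $y$ through $yg$. Suppose that the tally of $g'$ is at most that of $g$, and that $\delta(yg')\ne H$. Then some extension of $y$ by fewer than $|g|$ items is an $A$-lapse from $H$.*

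*Proof.* By exchanging adjacent items, one pair at a time, rearrange $g$ into a sequence that begins with $g'$. Each exchange alters the tally of at most one initial segment, and never that of the empty segment or of the whole sequence. Consider the first rearrangement along which $\delta$, starting from $y$, does not conjecture $H$ throughout. It fails to do so at exactly one stage, which is neither the first nor the last. That stage is the required lapse. ■

The last lemma is needed only for the claim about retractions.

**Lemma 15.** *If $\mathcal H$ is finite and $\delta$ has a lapse, then $v(x)\preceq0$ for some lapse $x$.*

*Proof.* Suppose not. Put $\kappa=3/\eta$. By (3) and (F1), every lapse $x$ satisfies $\eta\,p(x)\preceq w(x)$, and so $v(x)\preceq\kappa\,w(x)$. Our supposition therefore implies that
$$\text{no lapse }x\text{ satisfies }w(x)\preceq v(x)/(2\kappa).\tag{4}$$
In particular, by (F2), $\delta(x)$ is a hypothesis at every lapse $x$.

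*Step 1. For every $A$ there is a number $r(A)$ such that every lapse $x$ can be extended, by at most $r(A)$ items, to an $A$-lapse from $\delta(x)$.*

Choose $L_1\le L_2\le L_3$, independently of $x$, so that

- $\eta L_1/2\ge1$, and $\xi_L\le1/(4\kappa)$ for all $L\ge L_1$;
- $\eta L_2/2\ge A$, and $d^{L_1}L_1\xi_{L_2}\le1/(4\kappa)$;
- $\eta L_3/2\ge L_2$.

Let $x$ be a lapse, let $z=xa$ be as in (3), and put $H=\delta(x)$. Note that $\delta(z)\ne H$. Let $S_L$ be the set of balanced $g$ of length $L$ such that $\delta$ conjectures $H$ at every stage from $x$ through $xg$. For $L\ge L_1$, (F2) and Lemma 12 give
$$w(x)\preceq\frac{v(x)}{4\kappa}+\sum_{g\in S_L}w(xg).\tag{5}$$
So $S_L$ is nonempty, by (4).

I claim that $\delta(xg')\ne H$ for some balanced $g'$ of length $L_2$. Assume otherwise. Let $f$ extend $x$ by at most $L_2$ items, with $\delta(f)\ne H$. By (F2), $w(f)$ is at most the sum of $w(xg)$ over unbalanced $g$ of length $L_2$. Thus $w(f)\preceq\xi_{L_2}v(x)$.

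For $g\in S_{L_1}$, the sequence $xg$ has the same tally as some $u\supseteq z$. Since $\delta(u)=H\neq\delta(z)$, we have $u\supsetneq z$. Apply Lemma 11 with $e=z$ and tenure $1$. Its set $N$ consists of at most $L_1$ sequences $f$ of the kind just considered. So
$$w(xg)=w(u)\preceq L_1\xi_{L_2}v(x).$$
Summing over $S_{L_1}$ and using (5) yields $w(x)\preceq v(x)/(2\kappa)$, contrary to (4). This proves the claim.

Now take $g\in S_{L_3}$, and let $g_0$ consist of its first $A$ items. Every item occurs at least $A$ times in $g'$ and at least $L_2$ times in $g$. So the tally of $g'$ lies between those of $g_0$ and $g$. Rearrange $g'$ to begin with $g_0$, and apply Lemma 14 at $y=xg_0$ to the remainders of $g$ and $g'$. This proves Step 1, with $r(A)=L_3$.

*Step 2. For all $j\ge0$, $r\ge1$ and rational $\gamma>0$, there are a lapse $x$ and a set $J$ of $j$ hypotheses such that $w(u)\preceq\gamma\,v(x)$ whenever $x\subseteq u$, $|u|\le|x|+r$ and $\delta(u)\in J$.*

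Use induction on $j$. For $j=0$ any lapse will do. Assume the statement for $j$, and let $r$ and $\gamma$ be given. Choose an integer $A\ge r/\gamma$. Apply the inductive hypothesis with $r+r(A)$ in place of $r$, and with
$$\gamma'=\min\{\gamma/C_{r(A)},\ 1/(2\kappa)\}$$
in place of $\gamma$. This gives $x$ and $J$. By (4), the hypothesis $H=\delta(x)$ is not in $J$. Let $x'$ be the $A$-lapse from $H$ supplied by Step 1.

Suppose that $x'\subseteq u$ and $|u|\le|x'|+r$. If $\delta(u)\in J$, then Lemma 13(2) gives
$$w(u)\preceq\gamma'v(x)\preceq\gamma\,v(x').$$
If $\delta(u)=H$, then Lemma 11 at $x'$ and Lemma 13(1) give $A\,w(u)\preceq r\,v(x')$. So again $w(u)\preceq\gamma\,v(x')$. Thus $x'$ and $J\cup\{H\}$ establish the statement for $j+1$.

Step 2 is absurd when $j$ exceeds the number of hypotheses. ■

**Theorem 5.** *Every reliable order-blind method for a noisy problem has a finite revision that saves time in every world and, if $\mathcal H$ is finite, also saves retractions in every world.*

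*Proof.* Fix worlds $\theta_0,\theta_1$ in different hypotheses. Suppose first that $\delta$ is pure and converges to the truth almost surely in these two worlds.

*There are $A$-lapses for every $A$.* Take a stream on which $\delta$ converges to $H=H_{\theta_0}$ and on which every item occurs infinitely often. Let $y$ be an initial segment that ends $A$ stages after convergence. Since $P_{\theta_1}([y])>0$, there is a $g'$ with $\delta(yg')\ne H$. Any sufficiently long continuation $g$ of $y$ along the stream has a tally at least that of $g'$. So Lemma 14 applies.

*There is a fresh $e$ with $v(e)\preceq0$.* If $\mathcal H$ is finite, this is Lemma 15. If $\mathcal H$ is infinite, only time is at issue. Discard the second coordinate throughout, so that $p=0$ and $v=w$. Take an $A$-lapse $x$ with $A>C_1$. By (3) and Lemma 13(2),
$$A\,w(z)\preceq w(x)\preceq C_1\,w(z).$$
Hence $v(z)\preceq0$, and we take $e=z$.

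*The surplus can be shared among all worlds.* List the extensions of $e$ as $u_1,u_2,\dots$. By Lemma 13(1), $w(u_i)+p(e)\preceq0$ at some finite cost $c_i$. Therefore
$$F=\sum_i\frac{2^{-i}}{1+c_i}\big(w(u_i)+p(e)\big)$$
is bounded above by a weighted sum of gains, of total cost at most $1$. Every depth is at least $1$, so the weights add up to at most $1$. Let $\delta'$ choose one patch, using these weights as probabilities, and leave $\delta$ unchanged with the remaining probability.

The expected absolute differences in modulus and in retractions are at most $1$, and the expected gain is at least $F$. In every world, $P_\theta([e])>0$. So the second coordinate of $F$, if retained, is positive. If $\delta$ converges to the truth almost surely in $\theta$, then some $w(u_i)$ has positive first coordinate at $\theta$, and hence so does $F$.

Finally, let $\delta$ be a reliable lottery over order-blind pure methods. With probability one, the method drawn converges almost surely in $\theta_0$ and $\theta_1$. Apply the construction to it, using the first fresh $e$ and derivation of $v(e)\preceq0$ that it licenses in some fixed enumeration. The second lottery is determined by this choice, and so depends measurably on the draw. For each $\theta$, the method drawn converges almost surely in $\theta$ with probability one. Averaging over the draw gives the strict inequalities. ■

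**Corollary 6.** *In a noisy problem, no order-blind method is data-minimal.*

*Proof.* Let $\delta$ be reliable and order-blind. If $T_\theta(\delta)$ is finite for some $\theta$, the method of Theorem 5 dominates $\delta$. Otherwise the method of Proposition 7, proved next, dominates $\delta$. ■

### 8.3. Existence and the Factor of Two

Make $\mathcal H\cup\{?\}$ compact by letting the hypotheses be isolated and the neighbourhoods of "?" be cofinite. In the product topology, the pure methods form a compact metrizable space. The methods are its Borel probability measures, and they are compact in the weak topology. The order-blind methods form a closed convex subset.

The probability that a method is right at all stages from $n$ to $m$ is continuous in the method. So $P_\theta(mod>n)$ is an increasing limit of continuous functions. It follows that $T_\theta=\sum_{n\ge0}P_\theta(mod>n)$ is lower semicontinuous.

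**Proposition 7.** *A problem with a reliable method has a method with finite expected times. Every such method is data-minimal or dominated by a data-minimal method.*

*Proof.* Let $\delta$ be reliable. At stage $n$, put $m=\lfloor\sqrt n\rfloor$ and apply independent copies of $\delta$ to $m$ disjoint blocks of $m$ observations. Conjecture the hypothesis with a strict majority, if there is one. In each world, for large $m$, a block yields an error with probability at most $1/4$. By Hoeffding's inequality, the vote then errs with probability at most $\exp(-m/8)$. The expected modulus is at most $\sum_n(n+1)P_\theta(\text{error at }n)$, which is finite.

Now fix a method with finite expected times, and consider the methods that are at least as fast in every world. All of them are reliable. By compactness and lower semicontinuity, every chain of them under pointwise comparison of expected times has a lower bound. Zorn's lemma gives a minimal one, and it is data-minimal. ■

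**Theorem 8.** *In a noisy problem, every method $\delta$ with finite expected times is matched within a factor of two, in all worlds, by an order-blind method.*

*Proof.* Let $K_0\subseteq K$ be finite, and let $\pi$ be a strictly positive prior on $K_0$. Let $\beta_\pi$ conjecture the most probable hypothesis, breaking ties in a fixed order. This method is order-blind.

Suppose that at stage $n$ its conjecture $H$ has posterior probability $1-q$, with $q<1/2$. By Doob's maximal inequality, the posterior probability that $H$ is false ever reaches $1/2$ with conditional probability at most $2q$. If it never does, then $\beta_\pi$ keeps $H$ forever. In that case $H$ is almost surely true, since the posterior probability of the true hypothesis tends to one. So the conditional probability that $mod(\beta_\pi)>n$ is at most $2q$. This bound is trivial for $q\ge1/2$.

On the other hand, $\delta$ errs at stage $n$ with conditional probability at least $q$. Averaging, and summing over $n$, we obtain
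$$\sum_\theta\pi(\theta)T_\theta(\beta_\pi)\le2\sum_\theta\pi(\theta)T_\theta(\delta).\tag{6}$$

Let $S$ be the set of vectors in $\mathbb R^{K_0}$ that bound the expected times of some order-blind method from above. It is nonempty, convex and upward closed. It is closed, by compactness and lower semicontinuity.

Suppose that $t=(2T_\theta(\delta))_{\theta\in K_0}$ is not in $S$. Then there are a vector $\pi\ge0$ and a number $\gamma>0$ with $\pi\cdot s\ge\pi\cdot t+\gamma$ for all $s\in S$. The vectors in $S$ are nonnegative. So after adding a small positive number to each coordinate of $\pi$, we still have $\pi\cdot s>\pi\cdot t$ for all $s\in S$. Once $\pi$ is normalized, this contradicts (6).

Hence the required bounds can be met on every finite set of worlds. By compactness they can be met on all of $K$. ■

### 8.4. Entrenchment

**Theorem 9.** *In a noisy problem with finitely many worlds: (1) every data-minimal method is optimal for a prior positive on all hypotheses, and every method optimal for a prior positive on all worlds is data-minimal; (2) a pure optimal method (a) always conjectures a hypothesis of probability at least $c/A$, and (b) retracts only hypotheses of probability at most $C/A$, where $A$ is the tenure.*

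*Proof.* Let $\mu$ conjecture the hypothesis that contains the most likely world, with ties broken in a fixed order. Since $K$ is finite, its error probabilities decrease exponentially. So $B=\max_\theta T_\theta(\mu)$ is finite. Put $S=\lceil2B+2\rceil$ and $k=|\mathcal H|$.

I prove clause 2 first. Let $\delta$ be pure and $\pi$-optimal, let $n=|e|$, and let $Q$ be the joint distribution of world and data stream given $e$. Since $e$ has positive probability, no alteration of $\delta$ on the sequences $f\supseteq e$ can lower $\mathbb E_Q\,mod$.

(2a) Let $A$ be the tenure of $\delta(e)$. Let $\rho$ be its posterior probability, with $\rho=0$ if $\delta(e)={?}$. Put $W_s=Q(mod\le n+s)$ and $X=\mathbb E_Q(n-mod)^+$. Then $W_0\le\rho$, $X\le(A-1)\rho$, and
$$\mathbb E_Q\,mod-n=\sum_{s\ge0}(1-W_s)-X.$$
One possible alteration is to apply $\mu$ to the data after $e$. So the left side is at most $B$. We may assume that $A\rho\le1$, since the constant $c$ will be less than $1$. Then $\sum_s(1-W_s)\le B+1$. As $W_s$ is nondecreasing, $W_S\ge1/2$.

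For $s\ge1$, put $Z_s=X+\sum_{j<s}W_j$. Choose $H'$ with $Q(mod\le n+s\text{ and }H'\text{ is true})\ge W_s/k$. Alter $\delta$ to conjecture $H'$ at all $f\supseteq e$ with $|f|<n+s$. This makes $W_j$ at least $W_s/k$ for each $j<s$, and leaves $W_j$ unchanged for $j\ge s$. By optimality, $sW_s/k\le Z_s$. Hence $Z_{s+1}\le(1+k)Z_s$. Since $Z_1\le A\rho$,
$$\tfrac12\le W_S\le Z_{S+1}\le(1+k)^SA\rho.$$
So $\delta(e)\ne{?}$, and (a) holds with $c=\frac12(1+k)^{-S}$.

(2b) Let $\rho=\pi(H|e)$. Because $\delta$ retracts at $e$, its modulus is at least $n$ on $[e]$. Alter $\delta$ to keep $H$ at all $f\supseteq e$ with $|f|<n+S$, and thereafter to apply $\mu$ to the data after $e$. Let $M$ be the modulus of $\mu$ on those data.

The new modulus is always at most $n+S+M$. It is at most $n-A$ if $H$ is true and $M\le S$. By Markov's inequality, this event has $Q$-probability at least $\rho/2$. Optimality therefore gives $0\le S+B-A\rho/2$. So (b) holds with $C=2(S+B)$.

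(1) For any method $\delta_1$, let $\delta_1^N$ follow $\delta_1$ before stage $N$ and $\mu$ from then on. This method has finite expected times. If $mod(\mu)\le N$, its modulus is at most that of $\delta_1$. Otherwise its modulus equals that of $\mu$. Hence
$$\limsup_NT_\theta(\delta_1^N)\le T_\theta(\delta_1)\quad\text{for all }\theta.\tag{7}$$

Let $\delta$ be data-minimal, and let $K_0$ be the set of worlds in which $T_\theta(\delta)$ is finite. This set is nonempty, since otherwise $\mu$ dominates $\delta$. No method $\delta_1$ is strictly faster than $\delta$ throughout $K_0$, for by (7) some $\delta_1^N$ would then dominate $\delta$.

So the convex set of finite vectors of expected times on $K_0$ misses the open orthant below the vector of $\delta$. A separating hyperplane gives a prior $\pi$ on $K_0$ for which $\delta$ is optimal among the methods with finite times on $K_0$. By (7), $\delta$ is $\pi$-optimal among all methods. Since $\delta$ is reliable, it conjectures each hypothesis somewhere with positive probability. By (2a), each hypothesis then has positive prior probability.

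Conversely, let $\pi$ be positive on every world, and let $\delta$ be $\pi$-optimal. Its average expected time is at most $B$, so its expected times are all finite and it is reliable. A method that dominated it would have a smaller average. So $\delta$ is data-minimal. ■

## References

[Bahadur 1954] Bahadur, R. R. (1954). "Sufficiency and Statistical Decision Functions," *Annals of Mathematical Statistics* 25: 423–462.

[Brown 1981] Brown, L. D. (1981). "A Complete Class Theorem for Statistical Problems with Finite Sample Spaces," *Annals of Statistics* 9: 1289–1300.

[Genin 2018] Genin, K. (2018). *The Topology of Statistical Inquiry.* Doctoral dissertation, Carnegie Mellon University.

[Gold 1967] Gold, E. M. (1967). "Language Identification in the Limit," *Information and Control* 10: 447–474.

[Goodman 1983] Goodman, N. (1983). *Fact, Fiction and Forecast.* Cambridge, MA: Harvard University Press.

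[Hjort and Fenstad 1992] Hjort, N. L. and Fenstad, G. (1992). "On the Last Time and the Number of Times an Estimator is More than ε From its Target Value," *Annals of Statistics* 20: 469–489.

[Hoeffding 1963] Hoeffding, W. (1963). "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association* 58: 13–30.

[Juhl 1994] Juhl, C. (1994). "The Speed-Optimality of Reichenbach's Straight Rule of Induction," *British Journal for the Philosophy of Science* 45: 857–863.

[Kelly 1996] Kelly, K. (1996). *The Logic of Reliable Inquiry.* Oxford: Oxford University Press.

[Kelly and Mayo-Wilson 2010] Kelly, K. and Mayo-Wilson, C. (2010). "Ockham Efficiency Theorem for Stochastic Empirical Methods," *Journal of Philosophical Logic* 39: 679–712.

[Kleinberg *et al.* 2026] Kleinberg, J., Peale, C. and Reingold, O. (2026). "Mistake-Bounded Language Generation," arXiv:2605.10809.

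[Kuhn 1970] Kuhn, T. (1970). *The Structure of Scientific Revolutions.* Chicago: University of Chicago Press.

[Luo and Schulte 2006] Luo, W. and Schulte, O. (2006). "Mind Change Efficient Learning," *Information and Computation* 204: 989–1011.

[Schulte 1999] Schulte, O. (1999). "The Logic of Reliable and Efficient Inquiry," *Journal of Philosophical Logic* 28: 399–438.

[Stein 1956] Stein, C. (1956). "Inadmissibility of the Usual Estimator for the Mean of a Multivariate Normal Distribution," *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability* 1: 197–206.

[Wald 1950] Wald, A. (1950). *Statistical Decision Functions.* New York: Wiley.

[Zhitlukhin 2020] Zhitlukhin, M. (2020). "A Sequential Test for the Drift of a Brownian Motion with a Possibility to Change a Decision," arXiv:2007.12936.
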